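# A Complexity Dichotomy for Choosing Lasso Regularities by a Semialgebraic Utility

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of Aragones et al. (2005), a decision maker chooses the regression that maximizes a utility of accuracy and complexity. Eilat replaces the utility by a budget on complexity, and observes that the problem is easy for convex measures of complexity such as Lasso. We determine how far the Lasso result extends to the original formulation. Fix any continuous, monotone, semialgebraic utility under which no accuracy is worth an unbounded cost. Deciding whether a utility level is attainable is then either in P or NP-Complete. A decidable condition on single-variable regressions separates the two cases. For example, for rational $\beta>0$, the utility $R^2-\|b\|_1^{\beta}$ is easy when $\beta\ge1$ and hard when $\beta<1$. In every hard case, the Strong Exponential Time Hypothesis implies that an $\varepsilon$-optimal regression cannot be found in time $\varepsilon^{-\alpha}$, times a polynomial in the input length, for any $\alpha<1/2$. The exponent $1/2$ is attained when the utility is Lipschitz in accuracy.

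## 1. Introduction

Aragones, Gilboa, Postlewaite and Schmeidler (2005, hereafter *AGPS*) ask why a person can learn from a regularity in data that he already knows. Their decision maker ranks regressions by a utility *u(accuracy, complexity)*, where accuracy is $R^2$ and complexity is the number of variables. Maximizing this utility is computationally hard, so he may overlook a regularity that he would prefer to his own.

Eilat examines how this argument depends on the measure of complexity. He assigns the cost $\sum_j\varphi(b_j)$ to the coefficients $b$, and studies the maximization of $R^2$ within a given budget. That problem is hard for nonlinear concave $\varphi$ and easy for well-behaved convex $\varphi$. His leading convex example is Lasso, $\varphi(x)=|x|$, for which he concludes that the argument of AGPS does not apply.

This comparison changes two things: the cost becomes convex, and the utility becomes a budget. A decision maker with a utility must also choose his budget. We restore that choice, keep the Lasso cost, and ask for which utilities the problem stays easy.

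We answer this question for all continuous, monotone, semialgebraic utilities under which no accuracy is worth an unbounded cost. The answer depends on the *tolerance curves* of the utility. These record how much noise the decision maker accepts in a single explanatory variable, as a function of its price. We show the following.

(I) If some tolerance curve has a strictly convex arc, however short, then deciding whether a utility level is attainable is NP-Complete.

(II) Otherwise that problem is in P.

(III) In case (I), under the Strong Exponential Time Hypothesis (SETH), the time needed to come within $\varepsilon$ of the optimum has exponent at least $1/2$ in $1/\varepsilon$. This is tight for utilities that are Lipschitz in accuracy.

The usual Lasso objective $R^2-\|b\|_1$ lies on the boundary between the cases. It becomes hard if its first term is raised to the power $1.01$, or its second term to the power $0.99$.

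Section 2 defines the problems and discusses earlier work. Section 3 states the results, and Section 4 interprets them. Appendix A contains the proofs, and Appendix B lists the standard facts that they use.

## 2. Framework

A decision maker (DM) explains a variable $Y\in\mathbb Q^n$ using a knowledgebase $\Pi\in\mathbb Q^{n\times m}$. All variables have mean zero, and $Y\neq0$. A regularity is a vector $b\in\mathbb R^m$, with accuracy and cost

$$R^2(b)=1-\frac{\|Y-\Pi b\|^2}{\|Y\|^2},\qquad \Theta(b)=\sum_{j=1}^m\varphi(b_j).$$

Unless stated otherwise, $\Theta$ is the Lasso cost $\|b\|_1$. The DM has a fixed utility $u(r,c)$ on $[0,1]\times[0,\infty)$, which is not part of the input. Write $u_0=u(0,0)$. We assume throughout:

**U-1.** $u$ is continuous, non-decreasing in $r$ and non-increasing in $c$.

**U-2.** $u$ is semialgebraic: its graph is a finite Boolean combination of polynomial inequalities with rational coefficients.

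**U-3.** $\lim_{c\to\infty}u(1,c)\le u_0$.

U-2 admits utilities built from rational constants by arithmetic operations, rational powers, maxima and minima. U-3 says that, in the limit of infinite cost, a perfect fit is no better than having no theory.

Let $U(b)=u(R^2(b)^+,\Theta(b))$, where $r^+=\max\{r,0\}$, and let $OPT=\max_bU(b)$. The maximum exists, since a vector that costs more than a least squares solution is dominated by that solution.

**Problem 1 (Util-Feasibility):** *Given $Y,\Pi$ and a rational $V$, determine whether $OPT\ge V$.*

**Problem 2 (Util-Opt):** *Given $Y,\Pi$ and a rational $\varepsilon\in(0,1)$, find a rational $b$ with $U(b)\ge OPT-\varepsilon$.*

Let $L$ be the binary length of the input. The output of *Util-Opt* is required to have length polynomial in $L$, which rounding always permits. Since $\varepsilon$ is written in binary, polynomial time means in particular polynomial in $\log(1/\varepsilon)$.

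The hardness of regression has been strengthened considerably for concave costs (Chen et al. 2017) and for the number of variables (Foster, Karloff and Thaler 2015). Those results do not apply to Lasso. Three other lines of work are closer to ours.

The first concerns the Lasso path. Mairal and Yu (2012) show that it can have exponentially many segments, but that $O(\varepsilon^{-1/2})$ segments approximate it. Giesen et al. (2012) give matching bounds on the size of approximate paths for a class of parameterized problems; see also Ndiaye et al. (2019). A bound on the size of a path does not bound the time needed to find one good point on it.

The second concerns tuning. Sharma (2026) shows that choosing the Lasso parameter by validation error is NP-Hard. There the criterion depends on the individual coefficients, through validation data supplied with the input. Our criterion is fixed and sees only two numbers.

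The third concerns objectives of low rank. Pardalos and Vavasis (1991) prove that quadratic programming with one negative eigenvalue is NP-Hard. Matsui (1996) proves the same for a product of two linear functions over a polyhedron, and for related objectives. Mittal and Schulz (2013) give approximation schemes for low-rank objectives. Our reduction takes from Pardalos, Vavasis and Matsui the idea of storing many choices in one number through geometric weights and linearizing its square. We combine it with the local distributions of Sherali and Adams (1990). This lets us follow an arbitrary smooth arc of positive curvature, at nearly optimal precision. To our knowledge, neither a classification of utilities nor a tight time exponent was known.

We now define the tolerance curves. Call $b$ a *signal* if $\langle Y,\Pi b\rangle=\|Y\|^2$, so that $\Pi b$ equals $Y$ plus an error orthogonal to $Y$. Its *noise* is $t=\|\Pi b-Y\|/\|Y\|$ and its *price* is $p=\|b\|_1$. Every regularity with positive $R^2$ is a positive multiple $\theta b$ of a signal, and

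$$R^2(\theta b)=1-(1-\theta)^2-\theta^2t^2 .$$

A multiple $\theta>1$ is dominated by $\theta=1$. The value of a signal is therefore

$$w(t,p)=\max_{0\le\theta\le1}u\Big(\big(1-(1-\theta)^2-\theta^2t^2\big)^+,\ \theta p\Big).$$

This is the optimal utility in a knowledgebase with a single variable. The function $w$ is continuous, semialgebraic and non-increasing in both arguments. For $V>u_0$,

$$OPT\ge V\iff\text{some signal has }w(t,p)\ge V. \tag{1}$$

For such $V$ the set $A_V=\{(t,p)\ge0:w(t,p)\ge V\}$ is compact. Indeed, utility $V$ requires accuracy at least some $r_V>0$ by U-1, and cost at most some $c_V$ by U-3. Accuracy is at most $1/(1+t^2)$ and at most $2\theta$, so $t^2\le1/r_V$ and $p\le2c_V/r_V$.

The *tolerance curve* at level $V$ is

$$h_V(p)=\max\{t:(t,p)\in A_V\}.$$

It is non-increasing on the compact, possibly empty, interval $I_V=\{p\ge0:w(0,p)\ge V\}$, and

$$w(t,p)\ge V\iff p\in I_V\text{ and }t\le h_V(p). \tag{2}$$

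## 3. Computational Complexity Results

Consider the following property of a utility.

**H.** For some $V>u_0$, the function $h_V$ is strictly convex on a nondegenerate interval.

Property H is a first-order statement about real numbers. It can therefore be decided from a formula for $u$.

**Theorem 1:** *Let $u$ satisfy U-1,2,3 and H. Under the Lasso cost, Util-Feasibility is NP-Complete, even for one fixed value of $V$, and Util-Opt is NP-Hard.*

The same instances show that *Util-Feasibility* is NP-Hard for every convex $\varphi$ that equals $|x|$ near zero. For Lasso, H is the only source of hardness:

**Theorem 2:** *Let $u$ satisfy U-1,2,3 but not H. Under the Lasso cost, Util-Feasibility and Util-Opt can be solved in polynomial time.*

Property H can often be checked from the indifference curves. They should be drawn using the relative size of the residual, $\sigma=\sqrt{1-r}$. Let $\tilde u(\sigma,c)=u(1-\sigma^2,c)$.

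**Proposition 3:** *Let $u$ satisfy U-1,2,3.*

*(i) If for every $V>u_0$ the set $\{\tilde u\ge V\}$ is a finite union of convex semialgebraic sets, then H fails.*

*(ii) Suppose $u$ is strictly increasing in $r$. Suppose also that there are an open interval $J\subset(0,1)$ and $\bar c>0$ such that the indifference curve of $\tilde u$ through each point of $J\times(0,\bar c)$ is locally the graph $\sigma=f(c)$ of a strictly convex function. Then H holds.*

For example, let $u=v(r)-c$, where $v$ is continuous, strictly increasing and semialgebraic. If $v(1-\sigma^2)$ is strictly convex on some interval, part (ii) applies. Otherwise it is piecewise concave, and part (i) applies. This gives the first two rows below. All exponents are positive rationals.

| $u(r,c)$ | In P | NP-Complete |
|---|---|---|
| $r^\alpha-c$ | $\alpha\le1$ | $\alpha>1$ |
| $-(1-r)^\alpha-c$ | $\alpha\ge1/2$ | $\alpha<1/2$ |
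| $r-c^\beta$ | $\beta\ge1$ | $\beta<1$ |
| $r/(1+c)^\beta$ | $\beta\ge1$ | $\beta<1$ |

In the last two rows, the sets in (i) are convex when $\beta\ge1$. When $\beta<1$, an indifference curve has $f''>0$ wherever $2(1-\beta)\sigma^2>\beta c^\beta$ in the third row, and wherever $2(1-\beta)\sigma^2>\beta r$ in the fourth. Both inequalities hold for $\sigma$ near 1 and small $c$. The boundary case of the second row is the square-root Lasso of Belloni, Chernozhukov and Wang (2011).

A strictly convex arc of an indifference curve does not by itself imply H. For $u=r-c$, the optimal cost in a single-variable regression is $p(2-p)^+/(2+2t^2)\le1/2$. Lowering this utility in the region $c>1/2$ therefore leaves $w$ unchanged, whatever shape the new indifference curves have.

We next ask how hard the hard cases are.

**Theorem 4:** *Let $u$ satisfy U-1,2,3, and consider the Lasso cost.*

*(i) If H holds and SETH is true, then for no $\zeta>0$ can Util-Opt be solved in time $\mathrm{poly}(L)\cdot\varepsilon^{-1/2+\zeta}$.*

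*(ii) If $u$ is Lipschitz in $r$, uniformly in $c$, then Util-Opt can be solved in time $\mathrm{poly}(L)\cdot\varepsilon^{-1/2}$.*

Part (ii) applies the familiar bisection method for approximating a concave function (see Rote 1992). We include it to show that part (i) cannot be improved.

Finally, an elementary observation shows that the classification differs between convex costs.

**Proposition 5:** *Under the Ridge cost $\varphi(x)=x^2$, Util-Feasibility is in P for every $u$ that satisfies U-1,2,3.*

## 4. Discussion

Under Lasso, the DM can compute the best regularity for any budget he names. He may still be unable to name the best budget. The frontier of noise against price is always convex. Where his tolerance curve is concave, the difference between the two curves is convex, and a simple search finds its minimum. Where his tolerance curve is strictly convex, a small knowledgebase can produce a frontier that nearly touches it at exponentially many points. Deciding whether the curves actually meet is then as hard as satisfiability.

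Convexity of the cost therefore does not rule out the explanation of fact-free learning given by AGPS. It does limit its size. For a Lipschitz utility, a DM who can solve $K$ budget problems loses about $K^{-2}$ at most, up to factors polynomial in the length of the data and in $\log K$. Under H and SETH, no method has a better worst-case exponent. In particular, the hardness in Theorem 1 involves very small differences in utility, and for Lipschitz utilities it must do so unless P = NP.

Our results concern the worst case, and the hard knowledgebases contain numbers of very different magnitudes. We have not classified utilities for convex costs other than Lasso and Ridge.

## Appendix A - Proofs

Facts B.1 to B.5 are stated in Appendix B.

A *breakpoint* of $h_V$ is an endpoint of $I_V$, or an interior point with no neighborhood on which $h_V$ is concave. Suppose $h_V$ is strictly convex on no interval. By B.2 it is smooth outside finitely many points, and there $h_V''\le0$. So it has finitely many breakpoints. By B.2 again, their number is bounded by a constant that does not depend on $V$.

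The next two lemmas are proved after the reduction.

**Lemma A.1:** *Under the Lasso cost, Util-Feasibility is in NP. Moreover, if $OPT<V$ then $OPT<V-2^{-\mathrm{poly}(L)}$, for a polynomial that depends only on $u$.*

**Lemma A.2:** *If H holds, there are rationals $V,p_0$ and $a>0$, with $V-a>u_0$ and $p_0>a$, such that $(V',p)\mapsto h_{V'}(p)$ is defined and $C^\infty$ on a neighborhood of $[V-a,V]\times[p_0-a,p_0+a]$. On this rectangle, $h_{V'}>0$, $h_{V'}'<0$ and $h_{V'}''>0$.*

### Proof of Theorem 1 and Theorem 4(i)

Take $V,p_0,a$ from Lemma A.2 and write $h=h_V$. Fix $\kappa>0$ with $h'\le-\kappa$ on $[p_0-a,p_0+a]$, and a rational $\gamma$ with $0<\gamma<h''(p_0)/2$.

Fix integers $k\ge3$ and $q\ge1$. Let $\Phi$ be a $k$-CNF formula with $N$ variables and no repeated clauses. Constants in $O(\cdot)$ depend only on $u,k,q$. We may assume that $N$ is large. Set

$$\ell=\lceil N/q\rceil,\qquad \delta=2^{-\ell},\qquad \Delta=\tfrac{\gamma}{8}\,\delta^{2q+10},\qquad \varepsilon=\delta\Delta .$$

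We construct $Y$ and $\Pi$, in time polynomial in $N$, such that

$$\Phi\text{ satisfiable}\Rightarrow OPT\ge V,\qquad \Phi\text{ unsatisfiable}\Rightarrow OPT<V-\varepsilon. \tag{3}$$

#### Part I: Construction of the knowledgebase

**1. Assignments as numbers.** Let $B=2^q$. Split the variables of $\Phi$ into $\ell$ blocks of size $q$, adding dummy variables if needed. An assignment is then a sequence of digits $\xi_1,\dots,\xi_\ell\in\{0,\dots,B-1\}$. Put

$$\omega_i=\delta(16B)^{-i},\qquad s=\sum_{i=1}^\ell\omega_i\xi_i .$$

Then $0\le s\le\delta$ and $\Delta=\gamma\omega_\ell^2/8$. Also $\sum_{l>i}\omega_l\le\omega_i/(8B)$.

**2. A polynomial for the tolerance curve.** Let $d=\max\{k,2q+10\}$. Take the Taylor polynomial of degree $d$ of $x\mapsto h(p_0+x)$ at 0. Its coefficients are fixed algebraic numbers. Round them to rationals within $\delta^{d+1}$, and call the result $g$. Since $\delta^{d+1}=O(\delta\Delta)$, on $[0,\delta]$ we have

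$$|g(x)-h(p_0+x)|\le\Delta/4,\qquad g''(x)\ge2\gamma, \tag{4}$$

and all derivatives of $g$ are $O(1)$.

**3. Local distributions.** Let $D=\binom{\ell}{d}$ and $m=DB^d$. Note that $\delta D^2\to0$. A vector $\mu\in\mathbb R^m$ has a coordinate $\mu_{S,\alpha}$ for each set $S$ of $d$ digit positions and each $\alpha\in\{0,\dots,B-1\}^S$. Its *mass* is $E_\mu[1]=D^{-1}\sum_j\mu_j$.

Call $\mu$ *consistent* if, for all $S$ and $S'$, the signed measures $\mu_S$ and $\mu_{S'}$ have the same marginal on $S\cap S'$. For disjoint sets this means equal totals. Write these homogeneous equations as $A\mu=0$. Let $\mathcal P$ be the set of consistent nonnegative vectors of mass 1. For $\mu\in\mathcal P$, each $\mu_S$ is a probability distribution.

Let $F$ be a nonconstant monomial of degree at most $d$ in the digits, or the indicator that a given clause is false. Fix a set $S$ containing the positions that occur in $F$, and put $E_\mu[F]=\sum_\alpha\mu_{S,\alpha}F(\alpha)$. Extend $E_\mu$ linearly to polynomials of degree at most $d$. If $\mu\in\mathcal P$ and such a polynomial involves only positions in one set $S$, then $E_\mu$ gives its expectation under $\mu_S$.

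Define two linear forms in $\mu$:

$$P(\mu)=E_\mu[p_0+s],\qquad T(\mu)=E_\mu\big[g(s)-\tfrac{\Delta}{2}\big]+\Delta\sum_{C\in\Phi}E_\mu[\mathbf 1_{C\text{ is false}}].$$

Write $P(\mu)=\sum_je_j\mu_j$. Then $p_0/D\le e_j\le p_0/D+\delta$.

Each form is a multiple of the mass plus a form with coefficients $O(\delta)$. For $T$, this is because the nonconstant terms in the expansion of $g(s)$ have total absolute value $O(\delta)$, and there are $O(N^k)$ clauses. Hence, for $\mu,\mu'$ of mass 1,

$$|P(\mu)-P(\mu')|+|T(\mu)-T(\mu')|\le O(\delta)\,\|\mu-\mu'\|_1. \tag{5}$$

The main property of the two forms is the following, also proved below.

**Lemma A.3:** *If $\Phi$ is unsatisfiable, then $T(\mu)\ge h(P(\mu))+\Delta/4$ for every $\mu\in\mathcal P$.*

**4. A weight for consistency.** Let $\mu^\circ\in\mathcal P$ have all coordinates equal to $B^{-d}$. Let $\hat A$ be $A$ with the mass form appended as a last row. Let $K$ be the sum of the absolute values of the entries of its pseudoinverse $\hat A^+$. This rational number is computable in polynomial time.

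If $\mu$ has mass 1, then $(A\mu,0)=\hat A(\mu-\mu^\circ)$ is in the range of $\hat A$. So $\mu'=\mu-\hat A^+(A\mu,0)$ is consistent, has mass 1, and satisfies

$$\|\mu-\mu'\|_1\le K\|A\mu\|. \tag{6}$$

Set $\Lambda=K/\varepsilon$.

**5. The data.** Identify $b$ with $\mu$ by $b_j=e_j\mu_j$, and define $Y$ and $\Pi$ by

$$Y=\begin{pmatrix}1\\0\\0\end{pmatrix},\qquad \Pi b=\begin{pmatrix}E_\mu[1]\\T(\mu)\\\Lambda A\mu\end{pmatrix}.$$

As in Eilat's reduction, append the negative of every observation. This makes all means zero and does not affect accuracy or noise. The signals are exactly the vectors of mass 1, and their noise and price satisfy

$$t^2=T(\mu)^2+\Lambda^2\|A\mu\|^2,\qquad p=\sum_je_j|\mu_j|. \tag{7}$$

#### Part II-a: A satisfiable formula

Let every $\mu_S$ be the point mass on the restriction of one satisfying assignment. This is a signal with price $p_0+s$ and $A\mu=0$. By (4), and since $h$ is bounded away from zero near $p_0$,

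$$0<T(\mu)=g(s)-\Delta/2\le h(p_0+s).$$

Thus $OPT\ge V$ by (1), (2) and (7).

#### Part II-b: An unsatisfiable formula

Suppose that $OPT\ge V-\varepsilon$. By (1), some signal $\mu$ has $w(t,p)\ge V-\varepsilon$. Then $(t,p)$ lies in the fixed compact set $A_{V-a}$, so $t$ and $p$ are $O(1)$. By (6) and (7), there is a consistent $\mu'$ of mass 1 with $\|\mu-\mu'\|_1=O(\varepsilon)$.

Let $\nu=\sum_j\max\{-\mu'_j,0\}$, and remove the negative coordinates by setting

$$\mu''=\frac{\mu'+B^d\nu\,\mu^\circ}{1+B^d\nu}\in\mathcal P.$$

Since $\mu'-\mu''=B^d\nu(\mu''-\mu^\circ)$, we have $\|\mu'-\mu''\|_1\le2DB^d\nu$.

Put $y=p_0\nu/D$ and $\bar p=P(\mu'')\in[p_0,p_0+\delta]$. Negative coordinates raise the price: $\sum_je_j|\mu'_j|\ge P(\mu')+2y$. By (5),

$$p\ \ge\ \bar p+2y-O(\delta D^2)y-O(\varepsilon)\ \ge\ \bar p+y-O(\varepsilon). \tag{8}$$

By (5), (7) and Lemma A.3,

$$t\ \ge\ T(\mu)\ \ge\ h(\bar p)+\Delta/4-O(\delta D^2)y-O(\varepsilon). \tag{9}$$

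By (8), $y=O(1)$. So $y'=\min\{y,a/2\}$ satisfies $y=O(y')$. Also by (8), $p\ge p'$ for a number $p'=\bar p+y'-O(\varepsilon)$ in $[p_0-a,p_0+a]$. By (2), monotonicity and Lemma A.2,

$$t\le h_{V-\varepsilon}(p)\le h_{V-\varepsilon}(p')\le h(\bar p)-\kappa y'+O(\varepsilon).$$

Together with (9), this gives

$$\Delta/4+\kappa y'\le O(\delta D^2)\,y'+O(\delta\Delta),$$

which is impossible for large $N$. This proves (3).

#### Part III: Conclusions

Take $k=3$ and $q=1$. Then (3) and Lemma A.1 show that *Util-Feasibility* is NP-Complete. If $b$ solves *Util-Opt* with our $\varepsilon$, then $\Phi$ is satisfiable exactly when $U(b)\ge V-\varepsilon$. By B.4 this can be tested in polynomial time. Theorem 1 follows.

If $\varphi$ is convex and equals $|x|$ near zero, then $\varphi(x)\ge|x|$ everywhere, so the conclusion of Part II-b remains valid. The regularity obtained in Part II-a has coefficients at most $p_0/D+\delta\to0$, so its cost is unchanged. Hence (3) holds for $\varphi$ as well.

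For Theorem 4(i), we may assume $\zeta<1/2$. Take $q\ge6/\zeta$. Since $1/\varepsilon=O(2^{(2+11/q)N})$, the supposed algorithm decides $k$-SAT in time

$$\mathrm{poly}(N)\,2^{(1-2\zeta)(1+\zeta)N}\le\mathrm{poly}(N)\,2^{(1-\zeta)N}$$

for every fixed $k$. This contradicts SETH. QED.

### Proof of Lemma A.1

Take an optimal regularity, with cost $c$. Replace it by a maximizer of $R^2$ on $\{\|b\|_1\le c\}$. Among vectors with the same fitted values, choose one of least cost and, subject to that, of least support. The resulting $b$ is still optimal.

Suppose $b\ne0$, with support $S$ and signs $z\in\{\pm1\}^S$. The columns of $\Pi_S$ are independent. Otherwise, along a direction in their kernel the cost would be locally affine, hence constant by minimality, and we could move until a coordinate vanished.

Now $b_S$ locally maximizes $R^2$ on the hyperplane $\{x:z^Tx=\|b\|_1\}$. So for some real $\lambda$,

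$$b_S=(\Pi_S^T\Pi_S)^{-1}(\Pi_S^TY-\lambda z).$$

The values of $\lambda$ for which this vector has the weak signs $z$ form a closed interval with rational or infinite endpoints. On that interval, $R^2$ is quadratic and $\Theta$ is affine in $\lambda$. The coefficients and the finite endpoints are computable from $(S,z)$ in polynomial time.

By B.4, we can test in polynomial time whether utility $V$ is reached on this interval. Thus $(S,z)$, or the zero vector, is a certificate. Furthermore, $OPT$ is either $u_0$ or the maximum over such an interval. It is therefore defined by one of finitely many fixed formulas with rational parameters of polynomial length. The separation bound follows from B.4. QED.

### Proof of Lemma A.2

Let $h_{V_0}$ be strictly convex on an interval $J$. We claim that, for all $V<V_0$ close enough to $V_0$, the function $h_V$ is strictly convex on some interval.

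Otherwise there are levels $V_i\uparrow V_0$ at which $h_{V_i}$ has at most $K_0$ breakpoints, for a constant $K_0$. Choose $K_0+1$ disjoint open subintervals of $J$. On one of them, $h_{V_i}$ is concave for infinitely many $i$. The compact sets $A_{V_i}$ decrease to $A_{V_0}$, so $h_{V_i}\to h_{V_0}$ pointwise on $J$. Then $h_{V_0}$ is concave on that subinterval, a contradiction.

For each such $V$, the function $h_V$ is nonnegative, non-increasing and piecewise smooth. So there is an open interval on which it is $C^2$ with $h_V>0$, $h_V'<0$ and $h_V''>0$. The set of pairs $(V,p)$, with $V>u_0$, for which $p$ lies in such an interval is semialgebraic. It has one-dimensional fibers over an interval of levels, so it has nonempty interior. By B.2 it contains an open rectangle on which $h_V(p)$ is jointly $C^\infty$. Choose the required rational rectangle inside it. QED.

### Proof of Lemma A.3

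Fix $\mu\in\mathcal P$. Put

$$Z_i=\xi_i-E_\mu[\xi_i],\qquad v_i=E_\mu[Z_i^2],\qquad W=\sum_i\omega_i^2v_i,\qquad\bar s=E_\mu[s]\in[0,\delta].$$

Let $\xi_i$ and $\xi_i'$ be independent, each with the marginal distribution of digit $i$. They are integers, so

$$E|Z_i|\le E|\xi_i-\xi_i'|\le E(\xi_i-\xi_i')^2=2v_i,\qquad \Pr(\xi_i\ne\xi_i')\le2v_i. \tag{10}$$

Any $j\le d$ digits have a joint distribution under some $\mu_S$, and $|Z_l|\le B$. Hence

$$\big|E_\mu[Z_iZ_{i_2}\cdots Z_{i_j}]\big|\le2v_iB^{j-1}.$$

We apply this bound with $i$ the smallest index in the product. For the second moment,

$$E_\mu[(s-\bar s)^2]\ge W-2\sum_i\omega_i\cdot\frac{\omega_i}{8B}\cdot2v_iB=\frac W2.$$

For $3\le j\le d$, there are at most $j$ choices for a position holding the smallest index. Since $\sum_{l\ge i}\omega_l\le2\omega_i$ and $2B\omega_i\le\delta$,

$$\big|E_\mu[(s-\bar s)^j]\big|\le j\sum_i2\omega_iv_i(2B\omega_i)^{j-1}\le4jB\delta W.$$

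Expand the polynomial $g$ around $\bar s$. The linear term has $E_\mu$-value zero, so (4) gives

$$E_\mu[g(s)]\ge g(\bar s)+\gamma W/2-O(\delta)W\ge g(\bar s)+\gamma W/4. \tag{11}$$

Now give each digit a most probable value $\xi_i^*$. By (10),

$$\Pr(\xi_i\ne\xi_i^*)\le\Pr(\xi_i\ne\xi_i')\le2v_i.$$

The assignment $\xi^*$ falsifies some clause. By a union bound in the local distribution of that clause, it is false with probability at least $1-2\sum_iv_i\ge1-2W/\omega_\ell^2$. The other clauses contribute nonnegative terms. Since $\Delta=\gamma\omega_\ell^2/8$,

$$\Delta\sum_CE_\mu[\mathbf 1_{C\text{ is false}}]\ge\Delta-\gamma W/4. \tag{12}$$

Adding (11) and (12) gives $T(\mu)\ge g(\bar s)+\Delta/2$. By (4), this is at least $h(P(\mu))+\Delta/4$. QED.

### Proof of Theorem 2

If $\Pi^TY=0$, then $b=0$ is optimal. Otherwise the least price of a signal is $p_{\min}=\|Y\|^2/\|\Pi^TY\|_\infty$. Compute a rational signal of least noise by linear algebra, and let $p_{\max}$ be its price.

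For $p\ge p_{\min}$, let $\tau(p)$ be the least noise of a signal with price at most $p$. The function $\tau$ is convex and non-increasing, and it is constant beyond $p_{\max}$. For rational $p$, B.5 computes $\tau(p)^2$ and a minimizing signal exactly.

Fix a rational $V>u_0$. Call $p\in[p_{\min},p_{\max}]$ *good* if $p\in I_V$ and $\tau(p)\le h_V(p)$. By (1) and (2), $OPT\ge V$ exactly when a good price exists.

*Step 1: Locating a good price.* Mark $p_{\min}$, $p_{\max}$ and the breakpoints of $h_V$ between them. Since H fails, there are boundedly many marked points, and B.4 locates them. Given a small rational $\eta>0$, form a list of prices as follows.

- For each marked point $x$, list a rational in $[x+\eta,x+2\eta]$.
- For consecutive marked points $x<x'$ with $x'-x>2\eta$ and $(x,x')\subset I_V$, choose a closed rational interval $J$ with $[x+\eta,x'-\eta]\subset J\subset(x,x')$. The function $\tau-h_V$ is convex and continuous on $J$. By ternary search, find an interval of length at most $\eta$ that contains a minimizer, and list its right endpoint.

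The comparisons in the search are exact, by B.4 and B.5. The time is polynomial in the length of the data and of $V$, and in $\log(1/\eta)$.

Suppose a good price exists. Either it is within $\eta$ of a marked point, or it lies in one of the intervals $J$, in which case every minimizer on $J$ is good. In both cases the list contains a price $p\in[p^\circ,p^\circ+3\eta]$ for some good $p^\circ$.

*Step 2: Recovering a regularity.* For each listed $p$, compute a minimizing signal. Multiply it by a rational in $[0,1]$ within $\eta$ of a best multiplier, found by B.4. For the price identified in Step 1,

$$w(\tau(p),p)\ge w(\tau(p^\circ),p^\circ+3\eta),\qquad w(\tau(p^\circ),p^\circ)\ge V.$$

All prices and noises involved are at most $2^{\mathrm{poly}(L)}$. By B.3, a choice of $\eta$ with $\log(1/\eta)$ polynomial in $L$ makes the total loss of utility at most $\varepsilon/2$. So whenever $OPT\ge V$, we find a regularity with utility at least $V-\varepsilon/2$.

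*Step 3: Searching over levels.* Start with fixed rationals $V_-\le u_0$ and $V_+\ge u(1,0)$. Let $V$ be their midpoint. If $V\le u_0$, or if Steps 1 and 2 find utility at least $V-\varepsilon/2$, set $V_-=V$. Otherwise set $V_+=V$.

Throughout, $OPT\le V_+$, and we hold a regularity with utility at least $V_--\varepsilon/2$. Stopping when $V_+-V_-\le\varepsilon/2$ solves *Util-Opt*.

To solve *Util-Feasibility* at a level $V$, take $\varepsilon$ to be the separation bound of Lemma A.1. Solve *Util-Opt*, and accept exactly when the output has $U(b)\ge V-\varepsilon$. QED.

### Proof of Proposition 3

For a multiple $\theta$ of a signal, put $y=\theta t$ and $c=\theta p$. Then $\sigma$ is the distance from $(\theta,y)$ to $(1,0)$. On $\{\theta>0\}$, the map

$$\pi(\theta,y,c)=(y/\theta,\ c/\theta)=(t,p)$$

sends segments to segments.

*(i)* Replace each convex piece $Q$ of $\{\tilde u\ge V\}$ by its downward closure in the nonnegative quadrant. It remains convex, semialgebraic and contained in $\{\tilde u\ge V\}$. Since distance is a convex function, the set

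$$\big\{(\theta,y,c):\theta>0,\ y\ge0,\ \big(\sqrt{(1-\theta)^2+y^2},\,c\big)\in Q\big\}$$

is convex, and so is its image under $\pi$. The union of these images is $A_V$.

Thus $h_V$ is the maximum of finitely many concave semialgebraic functions, each defined on an interval. Every nondegenerate interval in $I_V$ has a nondegenerate subinterval on which $h_V$ equals one of them. So H fails.

*(ii)* Choose $t_0>0$ with $t_0/\sqrt{1+t_0^2}\in J$. At $(t_0,0)$ the unique best multiplier is $1/(1+t_0^2)$, which gives $\sigma\in J$ and utility above $u_0$. By continuity and compactness, there is a nonempty open set $\Omega$ of positive pairs $(t,p)$ on which $w>u_0$, and on which every best multiplier lies in $(0,1)$ and gives $(\sigma,c)\in J\times(0,\bar c)$.

Wherever $w>u_0$, it is strictly decreasing in $t$. Let $V$ be a value of $w$ on $\Omega$. By the intermediate value theorem, there is an interval of prices $p$ for which $(h_V(p),p)\in\Omega$ and $w(h_V(p),p)=V$. Suppose H fails. Then $h_V$ is concave near one of these prices $p$. Let $t=h_V(p)$, and let a best multiplier $\theta$ give the point $(\sigma,c)$.

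Move $(\sigma',c')$ a short distance in both directions along a supporting line of the indifference curve at $(\sigma,c)$. By strict convexity, $\tilde u(\sigma',c')>V$ at both ends. Lift this segment by

$$(\theta',y')=(1,0)+\frac{\sigma'}{\sigma}\,(\theta-1,\ \theta t),$$

and apply $\pi$ to $(\theta',y',c')$. We obtain a short segment through $(t,p)$ with $w>V$ at both ends. By continuity of $w$, both ends lie strictly below the graph of $h_V$. Concavity then gives $t<h_V(p)$, a contradiction. QED.

### Proof of Theorem 4(ii)

Let $\bar C$ be the cost of a rational least squares solution of polynomial length. For $c\in[0,\bar C]$, let $\rho(c)=\max\{R^2(b):\|b\|_1\le c\}$. Then $OPT=\max_cu(\rho(c),c)$. The function $\rho$ is concave and non-decreasing, with

$$0\le\rho(c)\le\min\big\{1,\ 2c\|\Pi^TY\|_\infty/\|Y\|^2\big\}.$$

At rational $c$, B.5 computes $\rho(c)$ and a maximizer.

Starting from $[0,\bar C]$, bisect an interval whenever $\rho$ exceeds its chord at the midpoint by more than $\varepsilon$. The displayed bound and concavity limit the slope of $\rho$, so the process has $\mathrm{poly}(L)$ levels.

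At any one level, consider the increments of $\rho$ over all successive half-intervals of the corresponding uniform partition. They are nonnegative and non-increasing, and their sum is at most 1. In a bisected interval, the first increment exceeds the second by more than $2\varepsilon$. If $j$ intervals are bisected, their first increments, from right to left, therefore exceed $2\varepsilon,4\varepsilon,\dots,2j\varepsilon$. Hence $j\le\varepsilon^{-1/2}$.

A concave function that vanishes at the ends of an interval is at most twice its midpoint value. So the final piecewise linear interpolant $\hat\rho$ satisfies $\hat\rho\ge\rho-2\varepsilon$. Interpolating the maximizers in the same way gives vectors $b(c)$ with cost at most $c$ and accuracy at least $\hat\rho(c)$.

On each piece, maximize $u(\hat\rho(c),c)$ to within $\varepsilon$, using B.3 and B.4. Return $b(c)$ for the best $c$ found. By the Lipschitz condition, the loss is $O(\varepsilon)$. Rescaling $\varepsilon$ by a constant completes the proof. QED.

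### Proof of Proposition 5

For every budget, some most accurate regularity is the zero vector, the least squares solution of minimum norm, or

$$b(\lambda)=(\Pi^T\Pi+\lambda I)^{-1}\Pi^TY\quad\text{for some }\lambda>0.$$

Check the first two directly. The accuracy and cost of $b(\lambda)$ are rational functions of $\lambda$ of degree at most $2m$, computable in polynomial time. Substitute them into a fixed quantifier-free formula for $u(r,c)\ge V$, and clear denominators. The result is a Boolean combination of univariate polynomial inequalities of degree $O(m)$. By B.4, its solvability over $\lambda>0$ is decidable in polynomial time. QED.

## Appendix B - Concepts from real algebraic geometry and complexity

For B.1 to B.3, see Bochnak, Coste and Roy (1998). For effective quantifier elimination and the univariate algorithms in B.4, see Basu, Pollack and Roy (2006).

**B.1 (Tarski–Seidenberg).** Every first-order formula over the reals with rational coefficients is equivalent to a quantifier-free one, which can be computed. In particular, sets and functions defined by such formulas from $u$ are semialgebraic.

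**B.2.** A semialgebraic subset of the line is a finite union of points and intervals. Their number is bounded over the fibers of a fixed semialgebraic set. A planar semialgebraic set with infinitely many infinite fibers has nonempty interior. A semialgebraic function on an open set is $C^\infty$ outside a relatively closed semialgebraic set of smaller dimension.

**B.3 (Łojasiewicz inequality).** If $u$ is continuous and semialgebraic on a closed set, there are positive constants $K_1,K_2,K_3$ such that, throughout that set,

$$|u(x)-u(x')|^{K_1}\le K_2\,(1+\|x\|+\|x'\|)^{K_3}\,\|x-x'\|.$$

**B.4.** The real roots of univariate integer polynomials can be isolated, compared and approximated in time polynomial in the degrees, the coefficient lengths and the number of digits required. Solvability of a Boolean combination of univariate polynomial inequalities is likewise decidable in polynomial time.

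By B.1, a *fixed* first-order formula with rational parameters can therefore be evaluated in polynomial time. If it has one free variable, the boundary points of its solution set are roots of nonzero integer polynomials of bounded degree and polynomial length. Such a root either equals a given rational or differs from it by at least $2^{-\mathrm{poly}}$, where the polynomial is in the total length.

**B.5 (Kozlov, Tarasov and Khachiyan 1979).** A convex quadratic program with rational data and linear constraints can be solved exactly in polynomial time.

**SETH** (Impagliazzo and Paturi 2001) is the hypothesis that for every $\zeta>0$ there is a $k$ such that satisfiability of $k$-CNF formulas with $N$ variables cannot be decided in time $O(2^{(1-\zeta)N})$. Among our results, only Theorem 4(i) assumes it.
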